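# Accelerated Gradient Dynamics on Riemannian Manifolds without Confinement: The Sharp Damping Threshold in Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accelerated gradient dynamics with damping $\alpha/t$ for a geodesically convex function, started from rest at distance $R$ from a minimizer. The rate $o(1/t^2)$ and the convergence of the trajectory are known when the trajectory and all minimizers are assumed to lie in a bounded set, and $\alpha$ exceeds a constant that grows linearly with its diameter. We remove this assumption and determine how much damping is needed without it. If the sectional curvature lies between $-1$ and a negative constant, both conclusions hold for $\alpha\ge(2+o(1))R/\log R$, as $R\to\infty$. This threshold is optimal, including the constant $2$. For every $\alpha\ge3$ we construct a smooth convex function on the hyperbolic plane whose trajectory is unbounded and whose objective gap is not $O(1/t^2)$, although a minimizer lies within distance $(\frac12+o(1))\alpha\log\alpha$ of the initial point.

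## 1 Introduction

Let $f$ be a geodesically convex function on a Riemannian manifold $\mathcal M$, and consider the problem $\min_{x\in\mathcal M}f(x)$. The standard continuous-time model of Nesterov's method for this problem is
$$\nabla\dot X+\frac\alpha t\dot X+\operatorname{grad}f(X)=0,\qquad X(0)=x_0,\quad\dot X(0)=0.\tag{1}$$
It is due to Su et al. (2016) in $\mathbb R^n$ and to Alimisis et al. (2020) on manifolds. We ask for which $\alpha$ its solutions have the property
$$f(X(t))-\min f=o(1/t^2)\quad\text{and}\quad X(t)\text{ converges to a minimizer.}\tag{P}$$

In $\mathbb R^n$, (P) holds for $\alpha>3$ whenever a minimizer exists (May, 2017; Attouch et al., 2018). Put
$$\zeta(s)=s\coth s,\qquad\zeta(0)=1,\qquad\delta(s)=1+2\zeta(s).$$
For sectional curvature at least $-\kappa^2$, Natu et al. (2023, Theorems 5.1 and 5.2) prove (P) for $\alpha>\delta(\kappa\operatorname{diam}\mathcal C)$. Here $\mathcal C$ is a bounded convex set that is *assumed* to contain the trajectory and all minimizers. They raise the question of whether $\delta$ is tight.

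The trajectory depends on $\alpha$, so this hypothesis does not by itself say how to choose $\alpha$. We seek a condition that involves only the curvature and the distance $R$ from $x_0$ to one minimizer. We obtain three results.

(i) Under a lower curvature bound alone, (P) holds if $\alpha>3$ and $\alpha\ge\delta(\kappa R)$. Neither the trajectory nor the set of minimizers is assumed bounded (Theorem 5.2).

(ii) Under pinched negative curvature, the threshold $\delta(\kappa R)\sim2\kappa R$ can be lowered to $(2+o(1))\kappa R/\log(\kappa R)$. This is our main result (Theorem 5.3).

(iii) In hyperbolic space, no fixed $\alpha$ guarantees boundedness or the rate $O(1/t^2)$. The counterexamples show that (ii) is asymptotically exact (Theorem 5.4 and Corollary 5.5).

## 2 Related Work

In the Euclidean setting, Jang and Ryu (2025) prove convergence of the trajectory at $\alpha=3$. Morteza (2026) gives smooth counterexamples for all $\alpha<3$, by adding ever smaller potentials that act on ever longer time scales. We assemble our counterexample by the same device. Its building block is different and has no Euclidean counterpart.

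In the Riemannian setting, Alimisis et al. (2020) obtain the rate $O(1/t^2)$ at $\alpha=\delta$ for confined trajectories. Martínez-Rubio and Pokutta (2023) avoid confinement assumptions for algorithms by solving constrained proximal subproblems. Apart from Natu et al. (2023), the closest work is Zhou (2026, Theorem 4.1). For a time-shifted version of (1) with $\alpha\ge\delta(\kappa R)$, Zhou proves that the initial ball around a minimizer is invariant and that the rate is $O(1/t^2)$. The invariance part of our Theorem 5.2 is Zhou's first-exit argument, applied to (1). That argument does not reach the range of Theorem 5.3, where the usual Lyapunov function need not decrease.

Hamilton and Moitra (2021), Criscitiello and Boumal (2023) and Criscitiello (2026) prove oracle lower bounds in hyperbolic space. The last of these works builds hard functions from distances to half-spaces, as we do. Those results concern query complexity rather than the long-time behavior of (1) for a fixed objective.

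## 3 Preliminaries from Riemannian Geometry

We use the following standard facts; see Petersen (2006) for the comparison theorems. The manifold is finite-dimensional and complete, every $\operatorname{Exp}_x$ is a diffeomorphism with inverse $\operatorname{Log}_x$, and $K$ denotes sectional curvature.

**Geodesic convexity.** A differentiable convex function satisfies $f(p)\ge f(x)+\langle\operatorname{grad}f(x),\operatorname{Log}_xp\rangle$.

**Hessian comparison.** The gradient of $\frac12d(\cdot,p)^2$ at $x$ is $-\operatorname{Log}_xp$. If $K\ge-\kappa^2$, its Hessian is at most $\zeta(\kappa d(x,p))\le1+\kappa d(x,p)$. If $K\ge-1$, the Hessian of $d(\cdot,p)$ at $x\neq p$ is at most $\coth d(x,p)$.

**Radial projection.** Fix $z\in\mathcal M$. For $d(x,z)\ge r$, let $\pi_r(x)$ be the point at distance $r$ from $z$ on the geodesic from $z$ to $x$. If $K\le-b^2<0$, Rauch's theorem gives
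$$\|\mathrm d\pi_r(x)\|\le\frac{\sinh(br)}{\sinh(b\,d(x,z))}\le e^{-b(d(x,z)-r)}.\tag{2}$$

**Hyperbolic space.** In $\mathbb H^n$, with curvature $-1$, the signed distance $\omega$ to a hyperplane is smooth and has unit gradient. Its Hessian is $\tanh\omega\,(\langle\cdot,\cdot\rangle-\mathrm d\omega^2)$.

## 4 Problem Setting

A solution of (1) is a curve in $C^2(0,\infty)\cap C^1[0,\infty)$ that satisfies the equation and the initial conditions.

**Assumption 1.**

i) $\mathcal M$ is as in Section 3, and $K\ge-\kappa^2$ for some $\kappa\ge0$.

ii) $f\in C^1(\mathcal M)$ is geodesically convex, and $S=\operatorname{argmin}f\ne\emptyset$.

We fix any $z\in S$, set $R=d(x_0,z)$ and normalize $\min f=0$.

**Remark 4.1.** Solutions exist when the gradient is Lipschitz (Alimisis et al., 2020), and our positive results apply to every solution. The counterexamples use smooth potentials with bounded gradient and Hessian. For these, the usual contraction argument gives a unique global solution. On compact time intervals it depends continuously, in $C^1$, on $x_0$ and on the potential.

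We mostly work in the time $\tau=\log t$, and primes denote $\tau$-derivatives. Set
$$a=\alpha-1,\qquad u=\|X'\|,\qquad W=\tfrac12\|\dot X\|^2+f(X),\qquad F=t^2f(X),\qquad E=t^2W=\tfrac12u^2+F.$$
Then (1) becomes $\nabla X'+aX'+e^{2\tau}\operatorname{grad}f(X)=0$, and
$$W'=-\alpha e^{-2\tau}u^2,\qquad E'=2E-\alpha u^2=2F-au^2.\tag{3}$$
If $f(x_0)=0$, the solution is constant. We exclude this case. Then $W>0$ at all times, since $W'\ge-2\alpha W$.

For $p\in\mathcal M$, write $d_p=d(X,p)$ and $h_p=\frac12d_p^2$, and put $D=d_z$. Convexity and Hessian comparison give
$$h_p''+ah_p'\le\zeta(\kappa d_p)u^2-e^{2\tau}(f(X)-f(p))=\big(\zeta(\kappa d_p)+\tfrac12\big)u^2-e^{2\tau}(W-f(p)).\tag{4}$$
Alimisis et al. (2020) and Natu et al. (2023) use this inequality with $p$ a fixed minimizer. We will also use it with points $p$ that are not minimizers but lie much closer to the trajectory.

## 5 Main Results

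We first remove the confinement assumption on general manifolds. We then lower the threshold in negative curvature, and finally show that it cannot be lowered further.

### 5.1 Rate and convergence of trajectory when $\alpha\ge\delta(\kappa R)$

The following preparatory step applies the Lyapunov and Opial arguments of May (2017) and Attouch et al. (2018) to the distance from $S$.

**Proposition 5.1.** *Under Assumption 1, suppose that $\alpha>3$, $X$ is bounded and $f(X(t))\to0$. Then (P) holds.*

*Proof.* By compactness, $d(X,S)\to0$. Fix $\lambda\in(2,a)$ and $\zeta_0>1$ with $\lambda\zeta_0<a$. Put $H=\frac12d(X,S)^2$ and $G=\zeta_0u^2-F$.

At a large time $\tau$, let $p\in S$ be nearest to $X(\tau)$. Then $h_p$ touches $H$ from above at $\tau$, and $h_p''+ah_p'\le G$ there. Let $N$ solve $N''+aN'=G$. In the variable $-e^{-a\tau}$, the continuous function $H-N$ is touched from above at every point by a $C^2$ function whose second derivative at that point is nonpositive. It is therefore concave in that variable. Hence $H''+aH'\le G$ in the sense of measures, for large $\tau$.

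Let $\mathcal L=E+\lambda(H'+aH)$, with $H'$ the right derivative. Since $|H'|\le d(X,S)u$ and $\lambda<a$, we have $\mathcal L\ge0$. By (3),
$$\mathcal L'\le-(\lambda-2)F-(a-\lambda\zeta_0)u^2.$$
Thus $\int^\infty E\,\mathrm d\tau<\infty$. As $W$ is nonincreasing, $E(\tau)\le e^2\int_{\tau-1}^\tau E\to0$, which is the claimed rate.

For each $p\in S$, (4) and boundedness give $h_p''+ah_p'\le Cu^2$, and the right side is integrable. The integrating factor $e^{a\tau}$ shows that the positive part of $h_p'$ is integrable, so $h_p$ has a limit. Taking for $p$ a cluster point of $X$, we get $X\to p$. ∎

**Theorem 5.2.** *Under Assumption 1, let $\alpha>3$ and $\alpha\ge\delta(\kappa R)$. Then every solution of (1) satisfies $d(X(t),z)\le R$ for all $t$, and (P) holds.*

*Proof.* Near $t=0$, the right side of (4) with $p=z$ is negative. So $D<R$ for small $t>0$.

While $D\le R$, (3) and (4) give $(E+2h_z'+2ah_z)'\le(2\zeta(\kappa R)-a)u^2\le0$. Therefore
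$$E+2h_z'+aD^2\le aR^2.$$
At a first return to $D=R$ we would have $h_z'\ge0$, hence $E\le0$, which is impossible. So the inequality holds at all times. Since $\frac12u^2-2Du+aD^2\ge0$, it gives $F\le aR^2$, and Proposition 5.1 applies. ∎

In the setting of Natu et al. (2023) one has $R\le\operatorname{diam}\mathcal C$, so this contains their Theorems 5.1 and 5.2.

### 5.2 Improved threshold in negative curvature

Theorem 5.2 covers $\kappa R$ up to about $\alpha/2$. We now gain a factor $\log\alpha$.

**Theorem 5.3.** *For $b\in(0,1]$ and $\varepsilon\in(0,1)$ there is $\alpha_0=\alpha_0(b,\varepsilon)$ with the following property. Let Assumption 1 hold with $\kappa>0$ and $K\le-b^2\kappa^2$. If*
$$\alpha\ge\alpha_0\qquad\text{and}\qquad\kappa R\le\frac{1-\varepsilon}2\,\alpha\log\alpha,$$
*then every solution of (1) satisfies (P). Moreover, for all $t>0$,*
$$d(X(t),z)\le R\qquad\text{and}\qquad f(X(t))-\min f\le\frac{\alpha^4}{\kappa^2t^2}.$$

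*Proof.* After multiplying the metric and $f$ by $\kappa^2$, we may assume $\kappa=1$. Throughout, $\alpha$ is large, and the symbols $o$ and $O$ are uniform for fixed $b$ and $\varepsilon$. Set
$$\eta=\frac\varepsilon{40},\quad m=\alpha^{1-\eta},\quad\theta=\frac m{2\alpha\log\alpha},\quad v=(1-20\eta)\alpha,\quad E_0=\alpha^{3+10\eta},\quad\bar E=\alpha^{4-8\eta}.$$

Let $\chi(s)=(s^2+m^2)/(2m)$ for $0\le s\le m$, and $\chi(s)=s$ for $s\ge m$. Then $q_p=\chi(d_p)$ is a concave $C^{1,1}$ function of $h_p$, with derivative $1/\max(d_p,m)$. By (4), almost everywhere,
$$q_p''+aq_p'\le\Big(1+\frac2m\Big)u^2-\frac{e^{2\tau}(W-f(p))}{\max(d_p,m)}.\tag{5}$$
Write $q=q_z$ and define
$$Q=q+\frac{q'}a,\qquad\Psi(E)=\frac v2\log\Big(1+\frac E{E_0}\Big),\qquad\Phi(\tau)=Q+\Psi(E)+\alpha^{-4}\int_{\tau-1}^\tau E.$$
We have $\Phi\to\chi(R)$ as $\tau\to-\infty$. We will show that $\Phi\le\chi(R)$ at all times. In words, $E$ may grow, but only if $X$ approaches $z$ in exchange.

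The proof has five steps. Step (i) derives a priori bounds from a bound on $\Phi$. Steps (ii)–(iv) examine a time at which $\Phi$ reaches a new maximum. Step (v) shows that no such time exists.

**(i) A priori bounds.** On any interval $(-\infty,\tau_*]$ where $\Phi\le\chi(R)+1$, we claim that
$$E<\bar E,\qquad|Q-q|=o(m),\qquad D\le\alpha\log\alpha.\tag{6}$$
While $E\le\bar E$, we have $|Q-q|\le\sqrt{2\bar E}/a=o(m)$. At a first time with $E=\bar E$, we would get
$$\Psi(\bar E)\le\chi(R)+o(m)\le\tfrac12(1-40\eta)\alpha\log\alpha+o(m).$$
However, $\Psi(\bar E)\ge\frac12(1-20\eta)(1-18\eta)\alpha\log\alpha$, a contradiction. The last bound in (6) follows from $D\le q\le\Phi+o(m)$.

**(ii) A record time.** Suppose $\Phi>\chi(R)$ somewhere. Consider the first time at which $\Phi$ reaches some fixed level in $(\chi(R),\chi(R)+1]$. Rescaling $t$ and $f$ translates $\tau$ and preserves (1), $D$ and $E$, so we may assume this time is $\tau=0$. Thus $\Phi\le\Phi(0)$ and (6) hold on $(-\infty,0]$. Put $E_1=E(0)=W(0)$.

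By (3) and (5), $\Phi'(\tau)\le E(\tau)-\alpha^{-4}E(\tau-1)$ almost everywhere. The right side is continuous, so it cannot be negative at the record time. Hence $E(-1)\le\alpha^4E_1$, and
$$E\le W\le W(-1)\le\min(\alpha^4,\,8\alpha^4E_1)\quad\text{on }[-1,0].\tag{7}$$

For $\tau\in[-1,0]$, the inequalities $\Phi(\tau)\le\Phi(0)$ and $\int_\tau^0E\le W(\tau)$ give
$$Q(\tau)-Q(0)\le\Psi(E_1)-\Psi(E(\tau))+\alpha^{-4}W(\tau)\le\min\big(v|\tau|,\Psi(E_1)\big)+\alpha^{-4}W(\tau).\tag{8}$$
The second inequality uses $E(\tau)\ge e^{2\tau}E_1$. In the other direction, Lemma A.1 in the appendix shows that
$$D\ge D(0)-m\quad\text{on }[-1,0].\tag{9}$$

**(iii) A nearby comparison point.** If $D(0)\le3m$, set $r=0$ and $p=z$. Otherwise set $r=D(0)-2m$ and $p=\pi_r(X|_{\tau=0})$. In both cases, convexity and (6) give $f(p)\le(1-\theta)W(0)$. Therefore
$$Z:=e^{2\tau}(W-f(p))\quad\text{satisfies}\quad\theta E\le Z\le E\quad\text{on }[-1,0].$$

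We claim that $\varrho=q_p-q+r$ satisfies
$$\varrho(0)=\varrho'(0)=0,\qquad0\le\varrho\le\alpha^{-10}E_1\quad\text{on }[-1,0].\tag{10}$$
This is trivial if $p=z$. Otherwise $r>m$, and (9) gives $d_p\ge D-r\ge m$. Hence $\varrho=d_p+r-D\ge0$. At $\tau=0$ this vanishes, and the gradients of the two distance functions agree.

For the upper bound, let $p_\tau=\pi_r(X(\tau))$. By (2), (7) and (9),
$$d(p,p_\tau)\le e^{-bm}\sqrt{2W(-1)}\le1.$$
The function $y\mapsto d(X(\tau),y)+d(y,z)$ attains its minimum $D(\tau)$ at $p_\tau$. Its Hessian is at most $4$ on the unit ball around $p_\tau$. Thus $\varrho(\tau)\le4e^{-2bm}W(-1)$, and (7) gives (10).

We have $q_p(0)\le3m$ and $\max(d_p,m)\le q_p+m/2$. Combining (6)–(8) with (10), we obtain
$$\max(d_p,m)\le\ell(\tau):=4m+\min\big(v|\tau|,\Psi(E_1)\big)\quad\text{on }[-1,0].$$

**(iv) A weighted energy estimate.** Let $c=\alpha/(1+2/m)$. Since $Z'=2Z-\alpha u^2$, inequality (5) gives
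$$Z'+\Big(\frac c\ell-2\Big)Z\le-c\,(aQ'+\varrho''+a\varrho').\tag{11}$$
Put $\gamma=(1-10\eta)\alpha$ and $\lambda=\gamma/\ell$. On $[-\eta,0]$ we have $\ell\le\eta\alpha$. Also $c-\gamma\ge9\eta\alpha$, so $c/\ell-2\ge(1+\eta)\lambda$ there. Define
$$w(\tau)=\exp\Big(-\int_\tau^0\lambda\Big),\qquad w_*=w(-\eta),\qquad k=w-w_*.$$
Then $k\ge0$, $k(-\eta)=0$ and $k'=\lambda w$. Moreover $k'$ is Lipschitz, with $|k'|,|k''|\le\alpha$.

Multiply (11) by $k$ and integrate over $[-\eta,0]$. After an integration by parts, the left side is at least
$$(1-w_*)Z(0)+\eta\int\lambda wZ-(1+\eta)w_*\int\lambda Z.$$
On the right side, (8) gives
$$-ca\int kQ'=ca\int k'\,(Q-Q(0))\le\alpha^2\Psi(E_1)+\alpha^{-2}\int\lambda wW\le\alpha^{-10\eta}E_1+\eta\int\lambda wZ.$$
Here we used $\Psi(E_1)\le\alpha E_1/E_0$ and $W\le2Z/\theta$. By (10),
$$-c\int k(\varrho''+a\varrho')=c\,[k'\varrho]_{-\eta}^0+c\int(ak'-k'')\varrho\le\alpha^{-6}E_1.$$
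Since $\int\lambda=\log(1/w_*)$, we arrive at
$$(1-w_*)\,\theta\le2w_*\log\frac1{w_*}\cdot\frac{\max_{[-\eta,0]}E}{E_1}+2\alpha^{-10\eta}.\tag{12}$$

**(v) The contradiction.** Recall that $\theta=\alpha^{-\eta}/(2\log\alpha)$. We distinguish two cases.

Suppose $\Psi(E_1)\le m$. Then $\ell\le5m$, so $w_*\le\exp(-\eta\alpha^\eta/10)$. By (7), the right side of (12) is $o(\theta)$, which is impossible.

Suppose $\Psi(E_1)>m$. Then $mE_0/v<E_1/2$. By (6) and (9), $Q(0)-Q(\tau)\le m+o(m)$ on $[-1,0]$. The first inequality in (8) then gives $\Psi(E(\tau))\le\Psi(E_1)+2m$. Hence
$$E_0+E(\tau)\le(E_0+E_1)(1+8m/v),\qquad\text{so}\qquad E(\tau)\le6E_1.$$
Furthermore,
$$\log\frac1{w_*}\ge\int_0^\eta\frac{\gamma\,\mathrm ds}{4m+vs}=\frac\gamma v\log\Big(1+\frac{\eta v}{4m}\Big).$$
Thus $w_*=O(\alpha^{-\eta\gamma/v})$, where $\gamma/v>1$ depends only on $\varepsilon$. The right side of (12) is again $o(\theta)$, which is impossible.

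We conclude that $\Phi\le\chi(R)$ and (6) hold at all times. In particular, $E\le\alpha^4$. The bound $Q\le\chi(R)$ reads $(e^{a\tau}q)'\le a\chi(R)e^{a\tau}$. Integration from $-\infty$ gives $q\le\chi(R)$, that is, $D\le R$. Proposition 5.1 now gives (P). ∎

### 5.3 Unbounded trajectories for every $\alpha\ge3$

Let $R_\alpha$ be the smallest $R\ge\alpha+2$ such that
$$R\ge3\alpha+\alpha\log\frac{200R}{\sqrt\alpha}+\log\big(800\sqrt\alpha\,R^2\big).\tag{13}$$
The difference of the two sides is increasing for $R\ge\alpha+2$, so (13) holds for all $R\ge R_\alpha$. Substituting $R=C\alpha\log\alpha$ shows that $R_\alpha=(\frac12+o(1))\alpha\log\alpha$.

**Theorem 5.4.** *Let $\alpha\ge3$ and $n\ge2$. There are a geodesically convex $f\in C^\infty(\mathbb H^n)$ with bounded gradient and Hessian, and a point $x_0$ with $d(x_0,\operatorname{argmin}f)\le R_\alpha+5$, such that the solution of (1) is unbounded and*
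$$\limsup_{t\to\infty}\,t^2\big(f(X(t))-\min f\big)=\infty.$$

*Proof.* First let $n=2$. We construct closed half-planes $A_0\subset A_1\subset\cdots$ and convex functions $f_k=\sum_{j<k}\mu_jg_j\ge0$ with two properties:

- $f_k$ vanishes on $A_0$ and outside $A_k$;
- the solution $X_k$ of (1) for $f_k$ converges to a point $x_k$ with $\rho_k:=d(x_k,A_k)\ge2^k(R_\alpha+5)$.

Start with $f_0=0$ and $d(x_0,A_0)=R_\alpha+5$. At stage $k$, Lemma B.1 applied to $(x_k,A_k)$ provides a function $g_k$, a half-plane $A_{k+1}$ and a trajectory $Y$. Let $X^\mu$ solve (1) for $f_k+\mu g_k$. We show that for small $\mu>0$ it follows $X_k$, and then follows $Y$ on the time scale $s=\sqrt\mu\,t$.

In a region where the potential vanishes, the motion after time $t$ traces a geodesic segment of length $t\|\dot X(t)\|/(\alpha-1)$. We call this free motion. The curve $X_k$ is eventually free, so $t\|\dot X_k\|\to0$. By continuous dependence, we can choose $T_\mu\to\infty$ so slowly that, as $\mu\to0$,
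$$s_\mu:=\sqrt\mu\,T_\mu\to0,\qquad X^\mu(T_\mu)\to x_k,\qquad T_\mu\|\dot X^\mu(T_\mu)\|\to0.$$

Let $Y^\mu$ solve the differential equation for $g_k$ on $[s_\mu,\infty)$, with the position and velocity of $s\mapsto X^\mu(s/\sqrt\mu)$ at $s_\mu$. Then
$$\|\dot Y^\mu(s)\|\le(s_\mu/s)^\alpha\|\dot Y^\mu(s_\mu)\|+s\sup\|\operatorname{grad}g_k\|.$$
The first term tends to zero for each $s>0$, and so does its integral over $[s_\mu,\infty)$. By the Arzelà–Ascoli theorem and uniqueness of the solution from rest, $Y^\mu\to Y$ in $C^1_{\rm loc}(0,\infty)$. The same bound keeps $Y^\mu$ near $x_k$ for small $s$.

The curve $Y$ ends in free motion, with a limit outside $A_{k+1}$. So the convergence of positions is uniform on $[s_\mu,\infty)$. For small $\mu$, the curve $Y^\mu$ therefore stays outside $A_k$, where $f_k=0$. Consequently $X^\mu(s/\sqrt\mu)=Y^\mu(s)$ for all $s\ge s_\mu$.

A small $\mu_k$ thus completes the induction step. Since $t^2\mu g_k=s^2g_k$, Lemma B.1 also gives times $t_k$ and $\tilde t_k$ with
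$$t_k^2f_{k+1}(X_{k+1}(t_k))>\rho_k,\qquad d(X_{k+1}(\tilde t_k),A_0)>\rho_k.\tag{14}$$
We take $\mu_k$ small enough that the strict inequalities from all earlier stages remain true for $f_{k+1}$ and $X_{k+1}$. We also require that the gradient and Hessian of $\mu_kg_k$, and its $C^k$ norm on the ball $B(x_0,k)$, be at most $2^{-k}$.

Then $f=\sum\mu_kg_k$ is smooth, convex and nonnegative, has bounded gradient and Hessian, and vanishes on $A_0$. By continuous dependence, its trajectory satisfies every inequality (14) with $\ge$ in place of $>$. Since $\rho_k\to\infty$, this proves the theorem for $n=2$.

Each $g_k$ is built from signed distances to geodesics. For $n>2$, replace each geodesic by the hyperplane that meets $\mathbb H^2\subset\mathbb H^n$ orthogonally along it. The gradients along $\mathbb H^2$ are unchanged, and so are the trajectories. ∎

**Corollary 5.5.** *Fix $n\ge2$. Let $\alpha_*(R)$ be the infimum of all $\alpha_1\ge3$ such that (P) holds in $\mathbb H^n$ for every $\alpha>\alpha_1$, every convex $f\in C^1$ and every $x_0$ with $d(x_0,\operatorname{argmin}f)\le R$. Then, as $R\to\infty$,*
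$$\alpha_*(R)\sim\frac{2R}{\log R}\sim\frac{\delta(R)}{\log\delta(R)}.$$

*Proof.* Fix $C>2$. For a suitable $\varepsilon$ and all large $R$, Theorem 5.3 applies to every $\alpha\ge CR/\log R$. If instead $0<C<2$ and $\alpha=CR/\log R$, then $R_\alpha+5\le R$ for large $R$, and Theorem 5.4 applies. ∎

**Phase transition.** The same proof gives the same asymptotic threshold if (P) is replaced by boundedness of the trajectory, or by the rate $O(1/t^2)$. To leading order, all of these guarantees appear at the same value of $\alpha$.

## 6 Conclusion

The rate $o(1/t^2)$ and the convergence of the trajectory follow from a condition on the curvature and the initial distance alone. For curvature pinched between $-1$ and a negative constant, damping $(2+o(1))R/\log R$ suffices, and hyperbolic space shows that this is optimal. The gain is asymptotic: we have not computed $\alpha_0$, and the value given by the proof is large.

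If only $K\ge-1$ is assumed, our results place the worst-case threshold for (P) between $(2+o(1))R/\log R$ and $\delta(R)$. Remark B.2 shows that invariance of the initial ball then requires damping linear in $R$. We leave open whether (P) does too.

# Appendices

## A Supplementaries for Theorem 5.3

We keep the notation of that proof, with $\kappa=1$. All times in this section are $\tau$-times.

**Lemma A.1.** *Let $\alpha$ be large in terms of $b$ and $\varepsilon$. If $E\le\bar E$ on $[-1,0]$ and $D(0)\le\alpha\log\alpha$, then $D\ge D(0)-m$ on $[-1,0]$.*

*Proof.* Suppose not. Put $L=\alpha^\eta$ and $n=\lfloor m/(2L)\rfloor$. For $1\le j\le n$, let $y_j=D(0)-m+jL$, and let $\tau_j$ be the last time in $[-1,0]$ at which $D=y_j$. Set $p_j=\pi_{y_j-L}(X|_{\tau=0})$.

On $[\tau_j,0]$ we have $D\ge y_j$, and the trajectory has length at most $\alpha^2$. By (2),
$$d(X(\tau_j),p_j)\le L+e^{-bL}\alpha^2\le2L.$$
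Since $y_j\le D(0)-m/2$, convexity gives $f(p_j)\le(1-\theta)W(0)$.

For $j<n$, let $I_j$ be an initial subinterval of $[\tau_j,\tau_{j+1}]$ on which the trajectory has length exactly $L$. On $I_j$ we have $d_{p_j}\le3L$, so (4) gives
$$h_{p_j}''+ah_{p_j}'\le4Lu^2-\theta E.\tag{15}$$

Write $W_j=W(\tau_j)$. Then $W_1\le e^2\bar E\le\alpha^4$. Also $W_n\ge1$, because the trajectory travels at least $m/2$ during $[\tau_n,0]$. Hence some $j<n$ satisfies
$$W_{j+1}\ge e^{-\nu}W_j,\qquad\nu=\frac{4\log\alpha}{n-1}\sim8\alpha^{2\eta-1}\log\alpha.$$
For this $j$ we have $E\ge W_j/8$ on $I_j$, and (3) gives $\int_{I_j}u^2\le\nu W_j/\alpha$. By the Cauchy–Schwarz inequality, $|I_j|\ge\alpha L^2/(\nu W_j)$. Integrating (15) over $I_j$ yields
$$\frac{\theta\alpha L^2}{8\nu}\le\frac{4L\nu e^2\bar E}\alpha+6L\sqrt{2\bar E}+5\alpha L^2.$$
The left side has order $\alpha^{2-\eta}/\log^2\alpha$ and the right side is $O(\alpha^{2-3\eta})$. This is a contradiction. ∎

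## B Supplementaries for Theorem 5.4

**Lemma B.1.** *Let $\alpha\ge3$, let $A\subset\mathbb H^2$ be a closed half-plane, and let $\rho=d(x,A)\ge R_\alpha+5$. There are a closed half-plane $A'\supset A$ and a smooth convex $g\ge0$ with bounded gradient and Hessian such that:*

*(a) $g=0$ on $A$ and outside $A'$;*

*(b) the solution $Y$ of (1) for $g$ starting at $x$ stays at positive distance from $A$ and converges to a point $x'$ with $d(x',A')>2\rho$;*

*(c) $t^2g(Y(t))>\rho$ for some $t$.*

*Proof.* The idea is to use angular momentum to delay the descent until the friction $\alpha/t$ is weak. A wall then removes the angular momentum, and the trajectory falls and overshoots by a large distance.

Put $R=\rho-5$, so that (13) holds and $R>3\alpha$. Use Fermi coordinates $(r,\sigma)\in\mathbb R^2$, in which the metric is $\mathrm dr^2+\cosh^2r\,\mathrm d\sigma^2$. They correspond to the point $(\cosh r\cosh\sigma,\cosh r\sinh\sigma,\sinh r)$ of the hyperboloid. Thus the lines $\sigma=\text{const}$ and the nonempty curves $\tanh r=c_1\cosh\sigma+c_2\sinh\sigma$ are geodesics.

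The coordinate $r$ is the signed distance to $\{r=0\}$. The signed distance $s$ to $\{\sigma=0\}$, positive for $\sigma<0$, satisfies $\sinh s=-\cosh r\sinh\sigma$. We first construct a model trajectory $Y$ for the potential $r_++s_+$, with one elastic reflection.

**(i) Gaining angular momentum.** Start from rest at $(R,\sigma_0)$ with the smooth potential $r+s$. Its gradient has norm at most $2$. So $\|\dot Y\|\le2t/(\alpha+1)$, and $Y$ has length less than $\alpha$ on $[0,\alpha]$. The quantity $J=t^\alpha\cosh^2r\,\dot\sigma$ satisfies
$$\dot J=t^\alpha\,\frac{\cosh r\cosh\sigma}{\cosh s}>0.$$
Hence $\sigma$ is strictly increasing.

If $\sigma_0=0$, then $\sigma(\alpha)>0$. If $s=\alpha$ initially, then $\sigma(\alpha)<0$. Choose an intermediate $\sigma_0$ with $\sigma(\alpha)=0$. It lies in $(-1,0)$, since $\sinh|\sigma_0|\le\sinh\alpha/\cosh R$. On $[0,\alpha]$ we then have $0\le s\le\alpha$ and $r\ge R-\alpha$, so
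$$J(\alpha)\ge\frac{\alpha^{\alpha+1}}{\alpha+1}\,\frac{\cosh(R-\alpha)}{\cosh\alpha}\ge\tfrac12\alpha^\alpha e^{R-2\alpha}.$$

**(ii) Delayed descent.** For $t>\alpha$ we have $\sigma>0$. While $r>0$, the potential is $r$ and $J$ is constant. Also $\frac12\|\dot Y\|^2+r\le R+\alpha$, so $\|\dot Y\|\le2\sqrt R$. Let $\vartheta\in(0,\pi)$ be the angle between $\dot Y$ and $-\partial_r$. Then
$$\cosh r\sin\vartheta=\frac{Jt^{-\alpha}}{\|\dot Y\|}\ge\frac{Jt^{-\alpha}}{2\sqrt R}\ge\Big(\frac\alpha t\Big)^\alpha\frac{e^{R-2\alpha}}{4\sqrt R}.\tag{16}$$
Set $t_1=200\sqrt\alpha\,R$ and $\Lambda=e^\alpha t_1\sqrt R$. Condition (13) says that the last expression in (16) is at least $\Lambda$ for $t\le t_1$. Consequently, on $[\alpha,t_1]$,
$$r\ge\alpha,\qquad e^{-4R}\le\dot\sigma\le2\sqrt R/\Lambda.$$
Denote the values at $t_1$ by $r_1,\sigma_1,\vartheta_1$. Then $e^{-4R}\le\sigma_1<\frac12$.

**(iii) The wall.** Consider the geodesic $\tanh r=y_*(\sigma)$, where
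$$y_*(\sigma)=\tanh r_1\cosh(\sigma-\sigma_1)-\beta\sinh(\sigma-\sigma_1),\qquad\beta=\frac{\cot(\vartheta_1/2)}{\cosh r_1}.$$
It passes through $Y(t_1)$ at angle $\vartheta_1/2$ to $-\partial_r$. Reflection in it therefore turns $\dot Y(t_1)$ into the direction $-\partial_r$. Let $\omega$ be the signed distance to it, negative where $\tanh r<y_*(\sigma)$.

By (16), $0<\beta\le2/\Lambda<\tanh r_1$. So $y_*>0$ everywhere, and $\omega<0$ on $\{r\le0\}$.

We check that $Y$ does not meet the wall before $t_1$. On $[\alpha,t_1]$, regard $y=\tanh r$ as a function of $\sigma$, and let $\Delta=y_*-y$. We have $y_\sigma=t^\alpha\dot r/J$ and $\ddot r+\frac\alpha t\dot r=\cosh r\sinh r\,\dot\sigma^2-1$. Hence
$$\frac{\mathrm d}{\mathrm dt}\Delta_\sigma=\Delta\dot\sigma+\frac{t^\alpha}J.$$
At $t_1$ we have $\Delta=0$ and $\Delta_\sigma=(\cot\vartheta_1-\cot(\vartheta_1/2))/\cosh r_1<0$. Integrating backward gives $\Delta>0$ and $\Delta_\sigma<0$ on $[\alpha,t_1)$.

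The same equation gives $-\Delta_\sigma\ge(t_1-1)^\alpha/J$ for $t\in[\alpha,\alpha+1]$. Since $\dot\sigma=Jt^{-\alpha}/\cosh^2r$ and $(t_1-1)/(\alpha+1)\ge e^5$, we obtain
$$\Delta|_{\sigma=0}\ge e^{5\alpha}e^{-2(R+\alpha)}\ge2e^{-2(R-\alpha)}\ge1-y|_{\sigma=0}.$$
Thus $y_*(0)\ge1$. As $y_*$ is decreasing on $(-\infty,\sigma_1]$, we have $\omega<0$ on $\{\sigma\le0\}$. This covers the times $t\le\alpha$.

**(iv) Fall and overshoot.** After the reflection, $Y$ moves down the geodesic $\sigma=\sigma_1$, where $\omega<0$. While $r>0$, its speed is at most $2\sqrt R$, and the derivative of the speed is at least $1-2\alpha\sqrt R/t_1\ge\frac12$. So it reaches $r=0$ with speed at least $\sqrt{r_1}\ge\sqrt\alpha$. It then moves freely over a finite distance of at least $t_1\sqrt\alpha/(\alpha-1)\ge200R$.

**(v) The half-planes.** Let $A'$ be the complement of the open half-plane
$$\{\tanh r<-\cosh(\sigma-\sigma_1)/\cosh\sigma_1\}\subset\{r<0,\ 0<\sigma<1\}.$$
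Its boundary meets $\sigma=\sigma_1$ orthogonally at $-r=\log\coth(\sigma_1/2)\le5R$. So the limit of $Y$ has distance at least $195R>2\rho$ from $A'$.

The half-plane $\{\tanh r\le-\cosh(\sigma-3)/\cosh1\}$ lies in $\{r<0,\ \sigma>2\}$. It contains $(-1,3)$, so its distance from $(R,\sigma_0)$ is at most $R+5=\rho$. It therefore contains a half-plane at distance exactly $\rho$. After an isometry, this half-plane is $A$ and $x=(R,\sigma_0)$. Then $A\subset A'$. The closure of the trajectory is compact and lies in $\{\sigma\le\frac12\}$, so it has positive distance from $A$.

**(vi) Smoothing.** Let $\varphi$ be smooth and convex, with $\varphi=0$ on $(-\infty,0]$ and derivative $1$ on $[1,\infty)$. Put
$$g_N=\frac{\varphi(Nr)+\varphi(Ns)}N+\varphi(N\omega).$$
By Section 3, $g_N$ is smooth and convex, with bounded gradient and Hessian. It vanishes on $\{r\le0,\ \sigma\ge0\}$, which gives (a). We claim that its trajectory $Y_N$ converges to $Y$ uniformly on $[0,\infty)$.

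The curve $Y$ meets each of the lines $s=0$, $\omega=0$ and $r=0$ once, at distinct times. Away from these times, the two equations agree near $Y$ for large $N$, and continuous dependence applies. Near the crossings of $s=0$ and $r=0$, the force is bounded by $2$. So position and velocity change arbitrarily little over short time intervals there, uniformly in $N$.

It follows that $Y_N$ reaches the wall at a time $\hat t_N\to t_1$, with normal velocity tending to some $V>0$. On bounded intervals, the function $\Omega(T)=N\omega(Y_N(\hat t_N+T/N))$ satisfies
$$\frac{\mathrm d^2\Omega}{\mathrm dT^2}+\frac{\mathrm d\varphi}{\mathrm d\Omega}(\Omega)=O(1/N).$$
By conservation of energy, the limiting solution returns to $0$ in finite time with velocity $-V$. The contact thus lasts a time $O(1/N)$. The large force is parallel to $\operatorname{grad}\omega$, so the tangential velocity changes by $O(1/N)$. In the limit this is the elastic reflection of step (iii).

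Finally, the terminal free motion depends continuously on its initial data. This proves the claim, and hence (b) for large $N$. For large $N$ we also have $t_1^2g_N(Y_N(t_1))\ge t_1^2(\alpha-1)>\rho$, which is (c). ∎

**Remark B.2.** Theorem 5.3 is false for $b=0$. Run steps (i) and (ii) with $R=20\alpha$ and no wall. Inequality (16) does not use (13), and it gives $r\ge13\alpha$ up to time $33\alpha$. For large $N$, the function $g=(\varphi(Nr)+\varphi(Ns))/N$ is therefore at least $12\alpha$ along its own trajectory up to that time.

On $\mathbb H^2\times\mathbb R$, take the convex function $f(x,\xi)=\varphi(g(x)-\xi/10)$ and start at $((R,\sigma_0),0)$. While the argument of $\varphi$ exceeds $1$, the equations decouple and $\xi=t^2/(20(\alpha+1))$. This remains the case up to $t=33\alpha$, when $40\alpha\le\xi\le55\alpha$. The origin is a minimizer at initial distance at most $20\alpha+1$. So the trajectory leaves the initial ball around it.
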